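# Short Lists Suffice: Near-Optimal Private Adaptation for Every Task Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how public training should prepare for a later regression task that must be learned with $(\varepsilon,\delta)$-differential privacy. Existing public-to-private risk bounds charge for the rank of the public representation or for the norms of its features. We prove a bound whose privacy term contains neither. It depends on a *list size*: the number of different predictors that the adaptation rule is likely to return on any one task. The list may vary with the task and need not be known to the learner. The bound holds under the data assumptions of the privacy-preconditioning theorem of Anonymous (2027), whose $1/(n\varepsilon)$ privacy rate it reduces to $\widetilde O(1/(n\varepsilon)^2)$. We also prove a converse for Gaussian label noise and representation dimension at most $n$. For every distribution of task coefficients and every bounded loss, our mechanism with $O(n\log(n/\delta))$ records matches the best private algorithm with $n$ records, up to an additive $O(n\delta)$, provided $n\varepsilon^2\ge\log(n/\delta)$. The results are statistical: the mechanism is not computationally efficient.

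## 1 Introduction

Public tasks can tell a learner what to expect from a new task with sensitive records. The usual way to pass on this knowledge is a frozen linear map $U$, on top of which a small head is trained privately. Anonymous (2027) asks which public preparation serves this private stage best, and proposes penalizing the projected norms $\|Ux\|$. The main theorem there bounds private excess risk by a representation error plus clipping and noise costs that depend on those norms. It does not say whether another preparation could do much better.

We identify a criterion that is sufficient and, in a Gaussian-noise model, also necessary. Let the public stage supply both $U$ and an *adapter* $h$, a map from a noisy least-squares head to a predictor. Suppose that on each task the output of $h$ usually belongs to a list of $e^L$ predictors. Different tasks may have unrelated lists, and $h$ may be discontinuous. The Gaussian mechanism needs noise variance proportional to $\|Ux\|^2/(n\varepsilon)^2$. We show that, up to logarithms, variance proportional to $L/(n\varepsilon)^2$ is enough.

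The reason is that one record moves the least-squares head in a random direction. This movement can be long, but it has little effect on the Gaussian measure of any fixed set that is not too small. Short lists ensure that only such sets matter.

**Contributions.** Theorem 1 is a public-to-private risk bound for arbitrary adapters. It allows unknown, task-dependent feature distributions and has leading constant one. Corollary 1 specializes it to the setting of Anonymous (2027).

Theorem 2 shows that every private algorithm yields an adapter with $L=O(n\varepsilon^2)$. The two theorems therefore determine the optimal private risk, up to one logarithmic factor in sample size, for each distribution of task coefficients. To our knowledge, no such characterization was known under approximate differential privacy. Proposition 1 exhibits a polynomial saving over rank-based bounds and over every purely private algorithm. Proofs are in the appendices.

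## 2 Related Work

**Private regression and public representations.** Thaker et al. (2024) combine a public subspace with the algorithm of Varshney et al. (2022). For isotropic Gaussian features they obtain representation error plus $\widetilde O(k/n+k^2/(n\varepsilon)^2)$, with a lower bound for algorithms confined to the estimated subspace. Bombari et al. (2025) and Chen et al. (2025) give minimax rates for private regression over a Euclidean ball. Chen et al. (2026) compete with the Bayes risk under Gaussian priors, with sharper constants than ours and with efficient algorithms. Our converse covers arbitrary coefficient distributions and all private algorithms.

**Lists and stability.** Locally small covers (Bun et al., 2019) and list-global stability (Ghazi et al., 2021) are known routes to privacy. Bun et al. (2023) relate privacy and replicability for general statistical problems, with polynomial overhead. Conversions that aggregate runs on disjoint samples multiply the sample size by at least $1/\varepsilon$. Avoiding this factor is what allows our two bounds to meet. Our converse follows the approach of Bun et al. (2023): it combines a max-information bound (Rogers et al., 2016) with correlated sampling, here by exponential races (Li & El Gamal, 2018).

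**Privacy from stability under deletion.** Our mechanism uses propose-test-release (Dwork & Lei, 2009) and a restricted exponential mechanism (Brown et al., 2021). Testing large subsets follows Kohli & Laskowski (2023) and Ghazi et al. (2023), and the max–min construction is related to the monotonization of Linder et al. (2025). We apply these ideas separately to each output probability. The main new step is the analysis of those probabilities in Appendix B.

## 3 Problem Setup and Preliminaries

**Tasks and privacy.** We condition on the public data throughout and write $\mathcal Q$ for the resulting law of the new task $\theta$. Given $\theta$, the private sample $S$ consists of $n$ independent, identically distributed records $(x_i,y_i)$. A public $U\in\mathbb R^{k\times d}$ with orthonormal rows gives features $z=Ux$. The choice $U=I$ is allowed.

Privacy means $(\varepsilon,\delta)$-differential privacy (DP) under replacement of one record. We take $0<\varepsilon\le1$ and $0<\delta\le1/64$, and put $\ell=\log(n/\delta)$. The letter $C$ denotes sufficiently large universal constants. Matrix norms are spectral.

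**Data assumptions.** A random vector $\xi$ is *$b$-concentrated* if
$$\mathbb E\,e^{\lambda(f(\xi)-\mathbb Ef(\xi))}\le e^{\lambda^2b^2/2}$$
for every real $\lambda$ and every 1-Lipschitz $f$.

**Assumption 1 (Features).** *For every task, $\mathbb E zz^\top\succeq\mu I$ with $\mu>0$, and $z$ multiplied by an independent random sign is $K$-concentrated.*

Necessarily $K^2\ge\mu$. If $\|x\|\le X$, Hoeffding's lemma allows $K=X$. For centered Gaussian features, or independent centered uniform coordinates, $\mathbb Exx^\top\preceq\beta I$ allows $K=2\sqrt\beta$.

**Assumption 2 (Residuals).** *For every task, with probability at least $1-\delta$, all residuals of the least-squares fit of $y_i$ on $z_i$ are at most $s$ in absolute value.*

In the *Gaussian-noise model*, $y=\langle v_\theta,z\rangle+N(0,\tau^2)$ with independent noise and known $\tau>0$. The residual vector is then a projection of the noise, so $s=2\tau\sqrt\ell$ works. Appendix D verifies Assumption 2 for bounded labels.

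We use two standard sub-Gaussian matrix bounds (Vershynin, 2018, Chapter 4). If $Z$ has $j$ independent rows distributed as $z$, each of the following holds with probability at least $1-2e^{-u}$:
$$\|Z\|^2\le CK^2(j+k+u),\qquad \Big\|\frac{Z^\top Z}{j}-\mathbb Ezz^\top\Big\|\le CK^2\Big(\sqrt{\frac{k+u}{j}}+\frac{k+u}{j}\Big).\tag{1}$$

## 4 Methodology

### 4.1 The public objective

Let $\mathcal A$ be a countable set of predictors, such as those with rational coefficients. An *adapter* is a measurable map $h:\mathbb R^k\to\mathcal A$. For a loss in $[0,1]$, a head $v$, and $g\sim N(0,I_k)$, define
$$J_h(v)=\mathbb E\,\mathrm{loss}\big(v,h(v+\sigma g)\big)+\min_{|\mathcal L|\le e^L}\Pr[h(v+\sigma g)\notin\mathcal L],\qquad \mathsf J(\sigma,L)=\inf_h\mathbb E_\theta J_h(v_\theta).\tag{2}$$
The second term of $J_h$ takes the place of a projected-norm penalty. No privacy constraint appears in (2).

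Public tasks can estimate this objective. If the loss is $G$-Lipschitz in $v$, then $J_h$ is $(G+1/\sigma)$-Lipschitz, because a shift $v-v'$ changes the Gaussian law by at most $\|v-v'\|/(2\sigma)$ in total variation. Now select among $M$ fixed adapters by averaging $J_h$ over estimated heads $\tilde v_j$ of $m$ independent tasks from $\mathcal Q$. By Hoeffding's lemma, the expected suboptimality among these candidates is at most $2\sqrt{2\log(2M)/m}+2(G+1/\sigma)\max_j\mathbb E\|\tilde v_j-v_j\|$.

### 4.2 Private adaptation

Fix public $h$, $L\ge0$, $\sigma>0$, and $\tau_0\ge0$ with $\sigma^2\ge8\tau_0^2/(n\mu)$. For $D\subseteq[n]$, let $H_D=\sum_{i\notin D}z_iz_i^\top$, and let $\hat v_D$ be the least-squares head computed without the records in $D$. If $H_D\succeq(n\mu/4)I$, let
$$W_D\sim N(\hat v_D,\ \sigma^2I-\tau_0^2H_D^{-1}),$$
and otherwise let $W_D=0$. Put $q_D(a)=\Pr[h(W_D)=a\mid S]$, and abbreviate $W=W_\emptyset$ and $q=q_\emptyset$.

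In the Gaussian-noise model with $\tau_0=\tau$, conditional on any features with $H_\emptyset\succeq(n\mu/4)I$, the law of $W$ is exactly $N(v_\theta,\sigma^2I)$. Releasing $h(W)$ need not be private. The following mechanism imitates it.

**Algorithm 1.** Set $\varepsilon_0=\varepsilon/11$, $J=\lceil2\ell/\varepsilon_0\rceil$, $R=2J$, and $\Lambda=L+\ell$.

1. For $|D|\le R$, let $w_D(a)=q_D(a)\mathbf 1\{q_D(a)\ge e^{-8\Lambda}\}$.
2. For $0\le j\le R$, let
$$u_j(a)=\max_{|D|=j}\ \min_{D'\supseteq D,\ |D'|\le R}e^{\varepsilon_0|D'|}w_{D'}(a).$$
3. Let $N$ count the indices $j$ with $\sum_au_j(a)\le2e^{2\varepsilon_0R}$. If $N+\mathrm{Lap}(1/\varepsilon_0)\le3J/2+1$, return $\bot$.
4. Otherwise sample with probabilities proportional to $f(a)=\max_{j\le J}e^{-5\varepsilon_0j}u_j(a)$ and $f(\bot)=e^{-\ell}$.

The symbol $\bot$ is finally replaced by a fixed predictor.

## 5 Theoretical Analysis

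### 5.1 Private adaptation and prediction risk

**Theorem 1 (List-based public-to-private risk bound).** *Suppose that $s\ge\tau_0\sqrt\ell$ and*
$$n\ge C\frac{K^4}{\mu^2}\Big(k+\frac{\ell^2}{\varepsilon}\Big),\qquad \sigma^2\ge\frac{8\tau_0^2}{n\mu}+C\,\frac{s^2K^2}{n^2\mu^2}\Big(k+\frac{\ell(L+\ell)}{\varepsilon^2}\Big).\tag{3}$$
*For every adapter $h$, Algorithm 1 is $(\varepsilon,\delta)$-DP on all datasets. Under Assumptions 1 and 2, its output $\hat a$ satisfies*
$$\mathbb E\,\mathrm{loss}(\theta,\hat a)\le\mathbb E\,\mathrm{loss}(\theta,h(W))+\Pr[h(W)\notin\mathcal L_\theta]+2\delta\tag{4}$$
*for every task $\theta$, every loss in $[0,1]$, and every list $\mathcal L_\theta\subseteq\mathcal A$ of size at most $e^L$.*

In (3), the dimension $k$ is never divided by $\varepsilon$, and no bound on $\|Ux\|$ is required. The algorithm uses $L$ but not the lists. Taking one fixed net of the head ball as the list for every task gives the following comparison.

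**Corollary 1 (Shared linear representations).** *Adopt the data assumptions of Theorem 1 of Anonymous (2027). Thus $\|x\|\le X$, $|y|\le Y$, and $\mu I\preceq\mathbb Exx^\top\preceq\beta I$. Each optimal head for $U$ has norm at most $B_v$, and $B_r=Y+B_vX$. On that theorem's public events, the approximation error is at most $\beta B_\star^2B_{\rm sub}/2$ and $\mathbb E_{\theta,x}\|Ux\|^2\le r_{\rm pub}$.*

*Let $K\le X$ be as in Assumption 1. If $\delta\le n^{-2}$ and $n\ge C(K^4/\mu^2)\ell(k+\ell/\varepsilon)$, an instance of Algorithm 1 has expected excess risk at most*
$$\frac{\beta B_\star^2}{2}B_{\rm sub}+C\,\frac{\beta B_r^2}{\mu^2}\Big(\frac{r_{\rm pub}}n+\frac{K^2k^2\ell^2}{n^2\varepsilon^2}\Big).$$

Under the usual noise calibration, the clipping and noise terms of the earlier theorem balance at order $1/(n\varepsilon)$. The quadratic rate above is already known for well-behaved designs (Thaker et al., 2024). The advance over that work comes from task-dependent lists.

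### 5.2 Optimality for every task distribution

Consider the Gaussian-noise model under Assumption 1. The law of $v_\theta$ is arbitrary. The feature distribution may vary across tasks, independently of $v_\theta$. The loss is any measurable function of $(v_\theta,a)$ with values in $[0,1]$.

Let $\mathsf{OPT}(n)$ be the infimum of the expected loss over all $(\varepsilon,\delta)$-DP algorithms using $n$ records. These algorithms may know $\mathcal Q$, use the public data in any way, and read the unprojected features.

**Theorem 2 (Characterization of the optimal private risk).** *Suppose that $k\le n$ and $n\varepsilon^2\ge\ell$. Let $\sigma_n^2=\tau^2/(CK^2n)$ and $n'=\lceil C'n\ell\rceil$, where $C'$ is sufficiently large in terms of $K^2/\mu$ alone. Then*
$$\mathsf{OPT}(n')-3\delta\ \le\ \mathsf J(\sigma_n,\,9n\varepsilon^2)\ \le\ \mathsf{OPT}(n)+5n\delta.$$
*The left inequality still holds if the infimum defining $\mathsf{OPT}(n')$ is restricted to instances of Algorithm 1.*

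Thus, in this regime, no other public preparation or private optimizer can save more than a logarithmic factor in records over minimizing (2). With bounded heads and predictors and a common feature second moment, rescaled excess squared risk is an admissible loss. If the second moments vary between $\mu I$ and $\beta I$, applying the theorem to squared coefficient error costs a factor $\beta/\mu$ in excess risk.

### 5.3 A polynomial separation

Take $x\sim N(0,I_d)$, $\tau=1$, and $U=I$. By a volume argument, the unit ball contains $2^d$ centers $c_i$ at mutual distance at least $1/2$. Give each center its own subspace $V_i$ of dimension $k_0\ge1$. A task chooses $i$ uniformly and has coefficient $c_i+u$, where $u\in V_i$ has any law with $\|u\|\le1/16$. The centers and subspaces are public.

**Proposition 1 (Clustered tasks).** *If $\delta\le n^{-2}$ and $n\ge C\ell^2(d+\sqrt{dk_0}/\varepsilon)$, an instance of Algorithm 1 has excess risk at most*
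$$C\Big(\frac{k_0}n+\frac{k_0^2\ell^3}{n^2\varepsilon^2}\Big).$$
*Every $(\varepsilon,0)$-DP algorithm has excess risk at least $(1-e^{n\varepsilon}2^{-d})/64$. Every algorithm confined to a fixed rank-$k$ linear representation has excess risk at least $(1-33^k2^{-d})/64$.*

For $k_0=1$, $\varepsilon=d^{-1/2}$, and inverse-polynomial $\delta$, we obtain risk $\widetilde O(1/d)$ from $\widetilde O(d)$ records. Pure privacy needs $\Omega(d^{3/2})$ records to reach even a small constant risk. A frozen linear representation needs rank $\Omega(d)$, so a guarantee containing $k^2/(n\varepsilon)^2$ needs as many. Stability-based selection could also be tailored to this example. Theorem 2 shows that (2) captures every gain of this kind within its regime.

## 6 Discussion and Limitations

Algorithm 1 enumerates subsets and evaluates Gaussian measures of arbitrary sets. We give no efficient implementation, and we report no experiments. We also do not bound the number of public tasks needed to minimize (2) over all adapters.

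Theorem 1 needs $n\gtrsim k$. Corollary 1 has a minimum sample size that the earlier theorem lacks, and it leaves the public recovery term unchanged. When $K$ is as large as $X$, the Gaussian mechanism can have better dependence on $k$. Optimality is proved only in the setting of Section 5.2. We do not know whether its logarithmic factor is necessary, or whether it extends to $k\gg n$.

## 7 Conclusion

The cost of private adaptation is controlled by how many predictors remain likely on a single task. Short lists suffice for approximate privacy under general data assumptions. In Gaussian-noise regression they are also necessary, so the list penalty is a near-optimal objective for the public stage.

## A Privacy and Deterministic Accuracy

Condition (3) ensures $n\ge\max\{R,8\}$. Define
$$w^-=\min_{|D|\le R}e^{\varepsilon_0|D|}w_D,\qquad w^+=\max_{|D|\le R}e^{-\varepsilon_0|D|}w_D,\qquad \Delta(S)=\sum_a\big[(w^+-q)_++(q-w^-)_+\big](a).$$

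**Lemma 1 (Private imitation).** *Algorithm 1 is $(\varepsilon,\delta)$-DP. On every dataset $S$, its output law is within $\Delta(S)+2e^{-\ell}$ of $q$ in total variation.*

*Proof.* The inner minimum in Step 2 is nondecreasing in $D$ and depends only on records outside $D$. For neighbors $S,S'$, enlarge a maximizing $D$ by one element so that it contains the changed index. This gives, for $j<R$,
$$u_j^S\le u_{j+1}^S,\qquad u_j^S\le u_{j+1}^{S'}.\tag{5}$$
Hence $N$ has sensitivity one, and the test in Step 3 is $\varepsilon_0$-DP.

Suppose $\sum_au_J(a)>2e^{2\varepsilon_0R}$ for one of the two datasets. Then $N\le J+1$ for both. Both return $\bot$ except with probability at most $e^{-\varepsilon_0J/2}\le\delta$, which proves privacy for this pair.

Otherwise, (5) gives $f^S\le e^{5\varepsilon_0}f^{S'}+e^{-5\varepsilon_0J}u_J^S$, and symmetrically. The last term has total mass at most $2e^{-\varepsilon_0J}\le2e^{-2\ell}$. Both normalizing constants are at least $e^{-\ell}$. The laws $P,P'$ in Step 4 therefore satisfy
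$$P(E)\le e^{5\varepsilon_0}(e^{5\varepsilon_0}+2e^{-\ell})P'(E)+2e^{-\ell}\le e^{10\varepsilon_0}P'(E)+6e^{-\ell}.$$
Combining this with the test proves privacy, since $6e^{-\ell}\le\delta$.

For accuracy we may assume $\Delta\le1$. We have $u_0=w^-$ and $u_j\le e^{2\varepsilon_0j}w^+$. Since $\sum_aw^+(a)\le2$, it follows that $N=R+1$, and the test fails with probability at most $e^{-\ell}$. It also follows that $w^-\le f\le w^+$ on $\mathcal A$, so $\|f-q\|_1\le\Delta+e^{-\ell}$. Finally, the normalized $f$ is within $\|f-q\|_1$ of $q$ in total variation. ∎

## B Random Shifts and Private Risk

### B.1 Gaussian measure under a random shift

We use a standard consequence of Gaussian concentration and Jensen's inequality. For $g\sim N(0,I_k)$, a 1-Lipschitz $\phi$, and an event $E$,
$$\mathbb E[\phi(g)\mid E]-\mathbb E\phi(g)\le\sqrt{2\log(1/\Pr E)}.\tag{6}$$

**Lemma 2 (Random shifts).** *Let $B\subseteq\mathbb R^k$ have positive measure. Put $\pi(v)=\Pr[g+v\in B]$, $F(v)=\sqrt{1+2\log(1/\pi(v))}$, and $F_0=F(0)$. Then $F$ is 1-Lipschitz. If $v$ is symmetric and $b$-concentrated, with $0<\eta:=b^2\sqrt k\le1/8$, then*
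$$|\mathbb EF(v)-F_0|\le30\eta+5b^2F_0.$$

The Lipschitz property alone would give $b\sqrt k$. The extra factor $b$ is what removes the dimension from the privacy term.

*Proof.* We have $\nabla\log\pi(v)=\mathbb E[g\mid g+v\in B]$, whose norm is at most $F(v)$ by (6). Hence $\|\nabla F\|\le1$.

Let $\bar F=\mathbb EF(v)$, and note that $\pi=e^{(1-F^2)/2}$. Jensen's inequality and $\operatorname{Var}F(v)\le b^2$ give the left inequality below. The tangent bound $-F^2/2\le-\bar F^2/2-\bar F(F-\bar F)$ and concentration give the right one:
$$\frac{F_0^2-\bar F^2-b^2}{2}\le\log\frac{\mathbb E\pi(v)}{\pi(0)}\le\frac{F_0^2-(1-b^2)\bar F^2}{2}.\tag{7}$$
The ratio in the middle equals $\mathbb E[\rho(g)\mid g\in B]$, where $\rho(g)=\mathbb E_ve^{\langle g,v\rangle-\|v\|^2/2}$. We bound it from both sides.

*Upper bound.* For an integer $p\ge2$ and independent copies $v_i$ of $v$,
$$\mathbb E\rho^p=\mathbb E\exp\sum_{i<i'\le p}\langle v_i,v_{i'}\rangle.$$
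The exponent is affine in each $v_i$, and $\mathbb Ee^{\langle u,v\rangle}\le e^{b^2\|u\|^2/2}$. Replacing the $v_i$ one at a time by $N(0,b^2I)$ vectors can therefore only increase the expectation. For $pb^2\le1/2$, this yields
$$\mathbb E\rho^p\le\big[(1-(p-1)b^2)(1+b^2)^{p-1}\big]^{-k/2}\le e^{p^2\eta^2/2}.\tag{8}$$
By Hölder's inequality, the middle of (7) is at most $F_0^2/(2p)+p\eta^2/2$. Taking $p=\lfloor\min\{F_0/\eta,1/(2b^2)\}\rfloor$ bounds this by $2\eta F_0+2b^2F_0^2$. Since $F_0\ge1$, we obtain $F_0-\bar F\le4\eta+5b^2F_0$.

*Lower bound.* We use a convexity argument familiar from Talagrand's lower-tail bounds for partition functions. We have $\mathbb E\rho=1$, and (8) gives $\operatorname{Var}\rho\le4\eta^2$. The variable $T=\langle v_1,v_2\rangle$ is symmetric, so the same Gaussian replacement gives
$$\mathbb E\|\nabla\rho\|^2=\mathbb E[T\sinh T]\le\frac{\mathbb Ee^{2T}-1}{2}\le\frac{(1-4b^4)^{-k/2}-1}{2}\le4\eta^2.$$
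Consequently, $E=\{\rho\ge1-4\eta,\ \|\nabla\rho\|\le4\eta\}$ has Gaussian measure at least $1/2$. On $E$ we have $\log\rho\ge-8\eta$ and $\|\nabla\log\rho\|\le8\eta$. Because $\log\rho$ is convex,
$$\log\rho(g)\ge-8\eta\,(1+\operatorname{dist}(g,E))\quad\text{for all }g.$$
Applying (6) to $-\operatorname{dist}$ on $E$ and to $\operatorname{dist}$ on $B$ gives $\mathbb E[\operatorname{dist}(g,E)\mid g\in B]\le\sqrt{2\log2}+F_0$. By Jensen's inequality, the middle of (7) is at least $-26\eta F_0$. Hence $(1-b^2)\bar F^2\le(F_0+26\eta)^2$, and $\bar F-F_0\le30\eta+b^2F_0$. ∎

### B.2 Proof of Theorem 1

Lemma 1 gives privacy, so it remains to bound $\Delta$. Fix the task. Multiplying each pair $(z_i,y_i)$ by an independent sign changes neither $H_D$, $\hat v_D$, nor the absolute residuals. We may therefore assume that $z_i$ is symmetric and $K$-concentrated.

Put $\kappa=sK/(n\mu\sigma)$. Since $R\le46\ell/\varepsilon$ and $\Lambda\ge\ell$, a sufficiently large $C$ in (3) ensures
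$$\kappa\sqrt k\le c,\qquad\kappa\sqrt{\Lambda\ell}\le c\varepsilon,\qquad\kappa R\le c,\qquad\kappa\sqrt{\Lambda R}\le c,\tag{9}$$
for any prescribed universal $c>0$. We take $c$ small enough for the numerical inequalities below.

**A good event.** Let $Z_D$ have rows $z_i$ for $i\in D$. Let $\mathcal G$ be the event that $H_\emptyset\succeq(n\mu/2)I$, that $\|Z_D\|^2\le n\mu/4$ for all $|D|\le R$, and that all full-sample residuals are at most $s$ in absolute value. Apply the second bound in (1) with $u=\ell$, and the first with $u=2R\ell$ to each subset of size $R$. With Assumption 2, this gives
$$\Pr(\mathcal G^c)\le\delta+4e^{-\ell}.$$
On $\mathcal G$, we have $H_D\succeq(n\mu/4)I$ for all $|D|\le R$.

**Restoring deleted records.** Fix $D$ of size $j\in[1,R]$. Condition on the records outside $D$, and suppose that $H_D\succeq(n\mu/4)I$. Put
$$V=\sigma^2I-\tau_0^2H_D^{-1}\succeq\tfrac12\sigma^2I,\qquad A=V^{-1/2}H_D^{-1},\qquad\text{so that }\|A\|\le\frac6{n\mu\sigma}.$$
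Let $r_D$ be the vector of full-sample residuals on $D$. The normal equations and the Woodbury identity give
$$\hat v_\emptyset-\hat v_D=H_D^{-1}Z_D^\top r_D,\qquad H_D^{-1}-H_\emptyset^{-1}=H_D^{-1}Z_D^\top\Gamma Z_DH_D^{-1},$$
where $\Gamma=(I+Z_DH_D^{-1}Z_D^\top)^{-1}\preceq I$. Given $S$, we can therefore write
$$W=\hat v_D+V^{1/2}\big(g+AZ_D^\top(r_D+\zeta)\big),\tag{10}$$
with independent $g\sim N(0,I_k)$ and $\zeta\sim N(0,\tau_0^2\Gamma)$.

Split $q=q'+q''$, where $q'$ is the contribution of $\|\zeta\|\le4s\sqrt j$. Since $s\ge\tau_0\sqrt\ell$, Gaussian concentration gives
$$\sum_aq''(a)=\Pr[\|\zeta\|>4s\sqrt j\mid S]\le e^{-4j\ell}.$$
On $\mathcal G$, the vectors $r_D+\zeta$ contributing to $q'$ lie in the ball $\mathcal B\subset\mathbb R^j$ of radius $5s\sqrt j$.

**One output.** Fix $a$, and define $\pi,F,F_0$ as in Lemma 2 for $B=\{g:h(\hat v_D+V^{1/2}g)=a\}$. Then $\pi(0)=q_D(a)$. If $B$ is null, then $q_D(a)=q(a)=0$ and we ignore $a$.

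Take a net of $\mathcal B$ with mesh $5s\sqrt j/n$ and at most $(3n)^j\le e^{2j\ell}$ points. Define
$$\xi=15\kappa+\max_{r\text{ in the net}}|F(AZ_D^\top r)-F_0|.$$
On $\mathcal G$, the mesh multiplied by $\|A\|\|Z_D\|$ is at most $15\kappa$. Thus $|F(AZ_D^\top r)-F_0|\le\xi$ for every $r\in\mathcal B$. This uniformity lets us ignore how $r_D$ and $\Gamma$ depend on $Z_D$.

The matrix $Z_D$ is independent of $A$ and $F$. For fixed $r\in\mathcal B$, the vector $AZ_D^\top r$ is symmetric and $b$-concentrated with $b=30\kappa\sqrt j$, as one sees by integrating its independent summands successively. By (9), $b^2\sqrt k\le\kappa j\le1/8$. Lemma 2 and a union bound at deviation $b(5\sqrt{j\ell}+t)$ give
$$\Pr[\xi>m+bt]\le e^{-10j\ell-t^2/2}\quad(t\ge0),\qquad m=200\kappa j\sqrt\ell+5b^2F_0.\tag{11}$$

*Heavy outputs: $q_D(a)\ge e^{-8\Lambda}$.* Here $F_0\le5\sqrt\Lambda$, so (9) gives $m(F_0+m)\le\varepsilon_0j/2$ and $bF_0\le1$. On $\mathcal G\cap\{\xi\le m\}$, the identity $\pi=e^{(1-F^2)/2}$ and (10) imply
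$$e^{-\varepsilon_0j}q_D(a)\le q'(a)\le e^{\varepsilon_0j}q_D(a).$$
For the left inequality we also used $1-e^{-4j\ell}\ge e^{-\varepsilon_0/2}$, which follows from $n\ge C/\varepsilon$.

Everywhere on $\mathcal G$, we have $q'(a)\le q_D(a)e^{F_0\xi}$. Integrating (11) gives
$$\mathbb E\big[e^{F_0\xi}\mathbf 1\{\xi>m\}\big]\le5e^{j-10j\ell}\le e^{-4j\ell}.$$

*Light outputs: $q_D(a)<e^{-8\Lambda}$.* Here $w_D(a)=0$ and $F_0>4\sqrt\Lambda$. By (9), $m\le F_0/4$ and $b\le1/8$. Hence
$$\Pr[\xi>F_0/2]\le e^{-10j\ell-2F_0^2}\le e^{-10j\ell}q_D(a).$$
Suppose $\mathcal G$ holds and $q(a)\ge e^{-\Lambda}$. Either $q(a)\le2q''(a)$, or $q'(a)\ge e^{-\Lambda}/2$. In the second case some $r\in\mathcal B$ has $F(AZ_D^\top r)\le2\sqrt\Lambda$, which forces $\xi>F_0/2$.

**Summing over outputs and deletions.** Define
$$d_D=(w_D-e^{\varepsilon_0j}q)_++\mathbf 1\{q\ge e^{-\Lambda}\}\,(q-e^{\varepsilon_0j}w_D)_+.$$
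The two cases show that, on $\mathcal G$,
$$d_D(a)\le2q''(a)+2q_D(a)e^{F_0\xi}\mathbf 1\{a\text{ heavy},\ \xi>m\}+\mathbf 1\{a\text{ light},\ \xi>F_0/2\}.$$
Since $\sum_aq_D(a)=1$, we get $\mathbb E[\mathbf 1_{\mathcal G}\sum_ad_D(a)]\le5e^{-4j\ell}$. There are at most $e^{j\ell}$ sets of size $j$, so these expectations sum to at most $e^{-\ell}$. The same definition gives $d_\emptyset=0$.

By the definitions of $w^\pm$,
$$\Delta\le\sum_{|D|\le R}\sum_ad_D(a)+\sum_aq(a)\mathbf 1\{q(a)<e^{-\Lambda}\}.$$
The last sum is at most $q(\mathcal A\setminus\mathcal L_\theta)+e^{L-\Lambda}$. By Lemma 1, the expected total variation distance between the output law and $q$ is at most
$$\Pr[h(W)\notin\mathcal L_\theta]+\delta+8e^{-\ell}.$$
Since $8e^{-\ell}\le\delta$, this proves (4). ∎

## C From Private Algorithms to Short Lists

The next lemma is a version of the max-information theorem of Rogers et al. (2016). We include a proof for the form that we need.

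**Lemma 3 (Max-information).** *Let $\hat a\in\mathcal A$ be the output of an $(\varepsilon,\delta)$-DP algorithm on independent records with law $P$. Let $p_i$ be its conditional law given the first $i$ records. Then*
$$\Pr\big[p_n(\hat a)>e^{4n\varepsilon^2+7+\ell}p_0(\hat a)\big]\le e^{-\ell}+4n\delta.$$

*Proof.* Averaging over neighboring datasets shows that $p_i$ and $p_{i-1}$ satisfy the DP inequality in both directions. Put $\rho_i=p_i(\hat a)/p_{i-1}(\hat a)$ and $\tilde\rho_i=\min\{\rho_i,6\}$. Applying that inequality to $\{a:p_i(a)>6p_{i-1}(a)\}$ gives $\Pr[\rho_i>6]\le2\delta$.

Given $\hat a$ and the first $i-1$ records, record $i$ has density $\rho_i$ relative to $P$. Let $t_i=\operatorname{dist}(\rho_i,[e^{-\varepsilon},e^\varepsilon])$ and $e_i=\int t_i\,dP$, integrating over record $i$. The DP inequalities give $\mathbb Ee_i\le2\delta$. Since $\int\rho_i\,dP=1$ and $\int\tilde\rho_i\,dP\le1$, the conditional mean of $\tilde\rho_i$ is
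$$\int\rho_i\tilde\rho_i\,dP\le1+\int(\rho_i-1)(\tilde\rho_i-1)\,dP\le1+4\varepsilon^2+7e_i.$$
Here we used $|\rho_i-1|\le2\varepsilon+t_i$ and $|\tilde\rho_i-1|\le\min\{2\varepsilon+t_i,5\}$.

Thus $\prod_i\tilde\rho_ie^{-4\varepsilon^2-7e_i}$ has mean at most one, and exceeds $e^\ell$ with probability at most $e^{-\ell}$. Also $\Pr[\sum_ie_i>1]\le2n\delta$. A union bound completes the proof. ∎

**Proof of Theorem 2, right inequality.** Fix a private algorithm with output law $p(\cdot\mid S)$. Draw a seed $\omega$, independently of $v_\theta$, consisting of:

- a feature distribution drawn from its marginal under $\mathcal Q$, and $n$ features from it, with projected matrix $Z$;
- a vector $g'\sim N(0,I_n)$;
- independent standard exponential variables $(E_a)_{a\in\mathcal A}$.

By (1) with $u=n$, the event $\sigma_n\|Z\|\le\tau$ fails with probability at most $2e^{-n}\le2e^{-\ell}$. On this event, given an input $W$, form a dataset $S$ with labels
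$$ZW+(\tau^2I-\sigma_n^2ZZ^\top)^{1/2}g'.$$
Otherwise use zero labels. If $W\sim N(v_\theta,\sigma_n^2I)$, the displayed labels have law $N(Zv_\theta,\tau^2I)$. So $S$ can be coupled to equal a true sample outside the failure event.

Define $h_\omega(W)=\arg\min_aE_a/p(a\mid S)$. Given $S$, the minimizer exists almost surely and has law $p(\cdot\mid S)$, and the minimum is standard exponential.

Put $L_0=4n\varepsilon^2+7+\ell$. Let $p_0$ be the algorithm's output law on a true sample, given $v_\theta$ and the seed's feature distribution. Define
$$\mathcal L=\{a:E_a\le\ell e^{L_0}p_0(a)\}.$$
This list depends only on $(v_\theta,\omega)$. It contains the minimizer $\hat a$ whenever the minimum is at most $\ell$ and $p(\hat a\mid S)\le e^{L_0}p_0(\hat a)$. By Lemma 3, on a true sample these conditions fail with probability at most $2e^{-\ell}+4n\delta$.

Moreover, $\mathbb E|\mathcal L|\le\ell e^{L_0}$. Except with probability $e^{-\ell}$, we therefore have $|\mathcal L|\le\ell e^{L_0+\ell}\le e^{9n\varepsilon^2}$. Replace $\mathcal L$ by the empty list when this fails. Collecting the errors, $\mathbb E_{\omega,\theta}J_{h_\omega}(v_\theta)$ exceeds the algorithm's risk by at most $7e^{-\ell}+4n\delta\le5n\delta$. Some fixed $\omega$ does at least as well.

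**Left inequality.** Apply Theorem 1 to $n'$ records with $\sigma=\sigma_n$, $L=9n\varepsilon^2$, $\tau_0=\tau$, and $s=2\tau\sqrt{\ell'}$. Here $\ell'=\log(n'/\delta)\le\lambda\ell$, where $\lambda=2+\log(2C')$. Using $k\le n$ and $\ell\le n\varepsilon^2$, the two right-hand sides in (3) are at most
$$C\frac{K^4}{\mu^2}\lambda^2n\ell\qquad\text{and}\qquad\frac{C\tau^2}{K^2n}\Big(\frac{K^2}{\mu C'}+\frac{K^4\lambda^3}{\mu^2C'^2}\Big).$$
Thus (3) holds when $C'$ is large in terms of $K^2/\mu$. The law of $W$ is within $2e^{-\ell'}$ of $N(v_\theta,\sigma_n^2I)$ in total variation. Hence (4) bounds the risk by $\mathbb E_\theta J_h(v_\theta)+3\delta$. Take the infimum over $h$. ∎

## D Linear and Clustered Representations

**Proof of Corollary 1.** Let $v^\circ$ be the task's optimal head, and put $e_i=y_i-\langle v^\circ,z_i\rangle$. Then $|e_i|\le B_r$ and $\mathbb Ee_iz_i=0$.

We first verify Assumption 2 with $s=2B_r$. The vectors $e_iz_i$ are $CB_rK$-sub-Gaussian. For each $i$, a net argument gives
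$$\Big\|\sum_{i'\ne i}e_{i'}z_{i'}\Big\|\le CB_rK\sqrt{n(k+\ell)}$$
except with probability $e^{-2\ell}$. By independence,
$$|\langle\hat v_{\{i\}}-v^\circ,z_i\rangle|\le2K\sqrt\ell\,\|\hat v_{\{i\}}-v^\circ\|$$
except with probability $2e^{-2\ell}$. As in Appendix B.2, all $H_{\{i\}}\succeq(n\mu/4)I$ except with probability $4e^{-\ell}$.

On these events, each leave-one-out residual has absolute value at most
$$B_r+CB_r\frac{K^2}{\mu}\sqrt{\frac{\ell(k+\ell)}n}\le2B_r.$$
A full-sample residual is the leave-one-out residual multiplied by one minus the leverage, so it is no larger. The total failure probability is at most $7e^{-\ell}\le\delta$.

Take $\tau_0=0$ and $\sigma^2=CB_r^2K^2k\ell^2/(n\mu\varepsilon)^2$. Let $h$ project onto the ball of radius $B_v$ and round to a $\sigma$-net of that ball. Since $B_rK\ge B_v\mu$, we have $\sigma\ge B_v/n$. The net can therefore have at most $(1+2n)^k\le e^{2k\ell}$ points. Use it as every task's list. Then (3) holds with $L=2k\ell$.

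We have $\|h(W)-v^\circ\|\le\|W-v^\circ\|+\sigma$ and
$$\mathbb E\big[\|W-v^\circ\|^2;\ H_\emptyset\succeq(n\mu/4)I\big]\le\frac{16B_r^2\,\mathbb E\|z\|^2}{\mu^2n}+k\sigma^2.$$
The excess risk of a head $v$ is at most the approximation error plus $\beta\|v-v^\circ\|^2$. Apply (4) to the loss $\|v-v^\circ\|^2/(4B_v^2)$ and average over tasks. The exceptional events contribute $O(\beta B_v^2\delta)$, which is absorbed because $\delta\le n^{-2}$ and $\sigma\ge B_v/n$. ∎

**Proof of Proposition 1.** Here $K=\mu=\tau_0=1$ and $s=2\sqrt\ell$. Take $L=2k_0\ell$ and $\sigma^2=C(1/n+k_0\ell^3/(n\varepsilon)^2)$, so that (3) holds.

Let $h$ find the nearest center $c_i$, project onto $\{c_i+u:u\in V_i,\ \|u\|\le1/16\}$, and round to a $\sigma$-net of this set with at most $e^L$ points. Each task's list is the net of its own cluster.

The lower bound on $n$ ensures $\sigma\|g\|\le1/8$ except with probability $\delta$. On this event the nearest center is correct, the output belongs to the list, and its error is at most $\sigma\|P_{V_i}g\|+\sigma$. The squared error is always below $5$. Theorem 1 therefore gives risk $O(k_0\sigma^2+\delta)$, which is the claimed upper bound.

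For the lower bounds, let $B_i$ be the ball of radius $3/16$ around $c_i$. These balls are at least $1/8$ apart, and an output outside the correct one has excess risk at least $1/64$.

For an $(\varepsilon,0)$-DP algorithm, let $P_0$ be its output law on any fixed dataset. Group privacy bounds the average probability of reaching the correct ball by $2^{-d}\sum_ie^{n\varepsilon}P_0(B_i)\le e^{n\varepsilon}2^{-d}$.

Finally, a $k$-dimensional subspace contains at most $33^k$ points of norm at most $2$ that are $1/8$ apart. It therefore meets at most $33^k$ of the $2^d$ balls. ∎
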